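# A short termination proof for primal-dual methods in minimum cost network flow problems

Claude

*Autonomous unpublished manuscript*

Bertsekas introduced a primal-dual algorithm for minimum cost flow that combines flow adjustment, price adjustment and dual ascent steps in arbitrary order. He showed that on a feasible problem with integer data and integer iterates it reaches an optimum in finitely many steps, provided that either all steps are adjustment steps or no adjustment step lowers the dual value. Here a price adjustment must lower the price of some node with positive deficit. We prove this theorem under the same hypotheses, replacing the construction of an infeasible cut by one inequality for the dual functional. The finiteness argument involves no cuts, paths or arcs.

*Key words:* Primal-Dual, Finite Termination, Weak Duality, Network Flow.

## 1. Introduction

Let $(\mathcal N,\mathcal A)$ be a finite directed graph in which every arc $(i,j)$ has an integer cost $a_{ij}$ and integer flow bounds $l_{ij}$ and $c_{ij}$. The minimum cost flow problem is

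$$\text{minimize}\quad \sum_{(i,j)\in\mathcal A}a_{ij}f_{ij}\tag{MCF}$$

subject to

$$\sum_{(i,m)\in\mathcal A}f_{im}-\sum_{(m,i)\in\mathcal A}f_{mi}=0\qquad\forall i\in\mathcal N,\tag{1}$$

$$l_{ij}\le f_{ij}\le c_{ij}\qquad\forall (i,j)\in\mathcal A.\tag{2}$$

Feasibility of (MCF) is a standing assumption.

Bertsekas [1] placed many methods for (MCF), among them classical primal-dual methods [5] and relaxation methods, within one prototype algorithm. His main result [1, Proposition 2] is that this algorithm terminates at an optimum under Assumption 1 below. The difficulty is that a step may change prices without improving either the dual value or the total violation of (1).

The proof in [1] first reduces to an infinite run of price adjustments. It then forms the set of nodes whose prices tend to $-\infty$ and shows that its total deficit is positive. Next it determines the eventual flows on the arcs entering and leaving this set, and sums them to obtain a cut that contradicts feasibility. Cut arguments of this kind recur for auction algorithms [2, Chapter 4]. A second standard technique, used for related algorithms, bounds prices along a residual path obtained by comparing the current flow with a feasible one [3, 8].

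Our purpose is to show that neither construction is needed. We keep the preliminary reduction of [1]. After it, every price moves against the sign of its node's deficit. The gain in dual value is therefore at least the total price drop at any one node that currently has positive deficit. Weak duality bounds this gain, and termination follows.

The tool is the standard supergradient inequality of Lagrangian duality, which we derive in one line. The closest earlier idea known to us is in the scaling analyses of Gabow and Tarjan [6] and Goldberg and Kennedy [7]. For particular algorithms, they bound the product of the remaining imbalance and the accumulated price change by comparison with a feasible solution. What we add is the observation that the sign conditions defining an adjustment step already give a bound of this type, and that this bound suffices for the whole class of algorithms in [1]. We have not found this proof in the literature.

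Section 2 states the algorithm and proves the theorem without using any outside result. Proposition 1, which says that a step is always available, is classical and is included for completeness. The new proof is that of Proposition 2. Section 3 contains consequences and remarks that the proof does not need.

## 2. The class of algorithms and its termination

The *deficit* $d_i$ of node $i$ under a flow vector $f$ is the left side of (1). The deficits always sum to zero. Given a vector $p$ of node *prices*, the *reduced cost* of arc $(i,j)$ is $r_{ij}=a_{ij}+p_j-p_i$, and the arc is *balanced* if $r_{ij}=0$. The Lagrangian and the dual functional are

$$L(f,p)=\sum_{(i,j)\in\mathcal A}r_{ij}f_{ij}=\sum_{(i,j)\in\mathcal A}a_{ij}f_{ij}-\sum_{i\in\mathcal N}p_id_i,\tag{3}$$

$$q(p)=\min\{L(f,p)\mid f\text{ satisfies (2)}\}.\tag{4}$$

The dual problem is to maximize $q$. A pair $(f,p)$ satisfies *complementary slackness* if $f$ satisfies (2) and

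$$f_{ij}=l_{ij}\ \text{ when } r_{ij}>0,\qquad f_{ij}=c_{ij}\ \text{ when } r_{ij}<0.\tag{5}$$

This says exactly that $f$ attains the minimum in (4).

We use (4) in two ways. Substituting any feasible flow $f^*$ gives weak duality:

$$q(p)\le\sum_{(i,j)\in\mathcal A}a_{ij}f^*_{ij}\qquad\forall p.\tag{6}$$

If $(f,p)$ satisfies complementary slackness, then $q(p)=L(f,p)$, while $q(p')\le L(f,p')$ for every $p'$. Subtracting gives the supergradient inequality

$$q(p)-q(p')\ \ge\ \sum_{i\in\mathcal N}(p'_i-p_i)\,d_i\qquad\forall p'.\tag{7}$$

The definitions, algorithm and assumption that follow are those of [1]. A *step* passes from a pair $(f,p)$ to a pair $(\bar f,\bar p)$, both satisfying complementary slackness. Their deficits are written $d_i$ and $\bar d_i$.

**Definition 1.** A step is an *adjustment step* if, at every node $i$,

$$\bar d_i\ge d_i\ \text{ and }\ \bar p_i\ge p_i\qquad\text{when } d_i<0,\tag{8}$$

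$$\bar d_i\ge 0\ \text{ and }\ \bar p_i\le p_i\qquad\text{when } d_i\ge0.\tag{9}$$

It is a *flow adjustment step* (FAS) if in addition some node $i$ has

$$d_i<0\ \text{ and }\ \bar d_i>d_i,\tag{10}$$

and a *price adjustment step* (PAS) if in addition some node $i$ has

$$d_i>0\ \text{ and }\ \bar p_i<p_i.\tag{11}$$

In our copy of [1], the condition corresponding to (11) reads $d_i\ge0$, but the termination proof there uses it with $d_i>0$. The strict inequality is necessary, as the example in Section 3 shows.

**Definition 2.** A step is an *ascent step* if $q(\bar p)>q(p)$.

**Prototype primal-dual algorithm.** Start from any integer pair satisfying complementary slackness. As long as some node has positive deficit, move to another integer pair by any FAS, PAS or ascent step.

**Proposition 1.** *From an integer pair $(f,p)$ that satisfies complementary slackness and has a nonzero deficit, some FAS or PAS leads to an integer pair without lowering the dual value.*

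**Proof.** Since the deficits sum to zero, there is a node $s$ with $d_s>0$. Write $m\to k$ if there is a balanced arc $(m,k)$ with $f_{mk}<c_{mk}$ or a balanced arc $(k,m)$ with $f_{km}>l_{km}$. Let $S$ consist of $s$ and all nodes from which $s$ can be reached in this relation.

If some $m\in S$ has $d_m<0$, send one unit along a simple path from $m$ to $s$, raising the flow on arcs of the first kind and lowering it on arcs of the second. This raises $d_m$ by one, lowers $d_s$ by one, and changes no other deficit and no price. It is a FAS that leaves $q$ unchanged.

Otherwise keep $f$ and lower all prices in $S$ by one. Each reduced cost is an integer and changes by at most one, so (5) can fail only on a previously balanced arc that enters or leaves $S$. By the definition of $S$, such an entering arc is at its upper bound and such a leaving arc is at its lower bound. Their new reduced costs are $-1$ and $1$ respectively, so (5) holds. The step is a PAS, and by (7) it raises $q$ by at least $\sum_{i\in S}d_i>0$. □

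**Definition 3.** An adjustment step is *harmless* if $q(\bar p)\ge q(p)$.

**Assumption 1.** Either (a) every step taken is an adjustment step, or (b) every adjustment step taken is harmless.

The step supplied by Proposition 1 is allowed under both alternatives, so the algorithm can always continue until its stopping test is met. We now prove the main theorem.

**Proposition 2** (Bertsekas [1]). *Every run of the prototype algorithm that satisfies Assumption 1 is finite, and its last pair is primal and dual optimal.*

**Proof.** Suppose that there is an infinite run $(f^k,p^k)$, $k=0,1,\dots$, with deficits $d^k_i$. Under (b) the integers $q(p^k)$ are nondecreasing and bounded above by (6), so only finitely many ascent steps occur. Thus under either alternative all steps are eventually adjustment steps. From then on, by (8) and (9), each of the nonpositive integers $\min\{d_i^k,0\}$ is nondecreasing in $k$, and hence eventually constant. Discarding an initial part of the run, we may assume that all steps are adjustment steps and that these integers never change. Then (10) never holds, so every step is a PAS.

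Each node now either has negative deficit throughout and a nondecreasing price, or has nonnegative deficit throughout and a nonincreasing price. In both cases

$$(p_i^0-p_i^k)\,d_i^k\ge0\qquad\forall i,k.\tag{12}$$

Some node $j$ satisfies (11) at infinitely many steps $k$. Along these steps $d_j^k\ge1$ and $p_j^k\to-\infty$, so (7) and (12) give

$$q(p^k)-q(p^0)\ \ge\ \sum_{i\in\mathcal N}(p_i^0-p_i^k)\,d_i^k\ \ge\ p_j^0-p_j^k\ \longrightarrow\ \infty .$$

This contradicts (6), so the run is finite.

At the last pair $(f,p)$ no deficit is positive, so all are zero. Then $f$ is feasible and its cost is $L(f,p)=q(p)$. By (6), both $f$ and $p$ are optimal. □

## 3. Consequences and remarks

The finiteness argument makes no use of the network. Let $X$ be any finite set, and let $F:X\to\mathbb Z$ and $d:X\to\mathbb Z^n$ be maps with $d(x^*)=0$ for some $x^*\in X$. Put $q(p)=\min_{x\in X}\{F(x)-\sum_i p_id_i(x)\}$, and take complementary slackness to mean that $x$ attains this minimum. Then $q(p)\le F(x^*)$ and (7) hold, so the same proof excludes an infinite run with integer prices under Assumption 1. In this generality a step need not always be available, since Proposition 1 does use the network.

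Inequalities (7) and (12) also limit how long the algorithm for (MCF) can stall.

**Proposition 3.** *If the dual value and the total absolute deficit $\sum_i|d_i|$ both stay constant during $t\ge1$ consecutive PAS, then $t\le|\mathcal N|-2$.*

**Proof.** Number the pairs $0,\dots,t$. We have $\sum_i|d_i^k|=-2\sum_i\min\{d_i^k,0\}$, and each $\min\{d_i^k,0\}$ is nondecreasing. Each is therefore constant, and (12) holds as before. Since $q(p^k)=q(p^0)$, inequality (7) forces every product in (12) to vanish. A node that satisfies (11) at one step has price below its initial value at all later pairs, so it has zero deficit at all of them. The $t$ steps thus yield $t$ distinct nodes with zero deficit at pair $t$. The total absolute deficit is still positive at that pair, so at least two other nodes have nonzero deficit. □

This corrects a side remark in [1, Section 3], according to which the number of successive single node PAS that change neither quantity can exceed the number of nodes. The theorem of [1] does not depend on that remark.

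Finally, we show why (11) requires a positive deficit.

**Example.** Take nodes $1,2,3$ and arcs $(1,2)$ and $(3,1)$, each with cost $0$ and bounds $0$ and $1$. The zero flow is feasible. For $k=0,1,\dots$ let

$$f^k_{12}=1,\qquad f^k_{31}=0,\qquad p^k=(0,0,-k).$$

Every pair satisfies complementary slackness, with deficits $(1,-1,0)$ and dual value $0$. Every step is a harmless adjustment step that lowers the price of node 3. If $d_i=0$ were allowed in (11), this would be an infinite run satisfying both alternatives of Assumption 1.
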